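# The Approximation Threshold of K-sets Clustering in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The $K$-sets algorithm of Chang, Liao, Chen and Liou partitions a metric space into $K$ sets by lowering the total triangular distance from the points to their sets. This objective, the counterpart of $K$-means for spaces without centroids, was introduced with an open question:

> How well can the $K$-sets objective be optimized in polynomial time?

We show that the answer is a factor of two. For every fixed $\varepsilon>0$, we give a randomized polynomial-time $(2+\varepsilon)$-approximation for every metric, with $K$ part of the input. Under the Exponential Time Hypothesis, the ratio $2-\varepsilon$ is impossible, even when all distances are 1 or 2. The best earlier ratio known to us is about $3.47$, obtained through $K$-median.

The algorithm rounds a linear program over all subsets of the data. Pricing those subsets loses a factor of two, and so does the rounding. The main point is that no subset has to suffer both losses. A spectral inequality for the triangular distance then brings the number of sets down to $K$ at negligible cost.

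## I. Introduction

Many data sets come with distances but without coordinates, so a cluster has no centroid. One remedy is to represent each cluster by one of its points, as in $K$-median (or $K$-medoids). Chang, Liao, Chen and Liou [1] proposed a remedy that needs no representative. They measured the distance from a point to a whole set by the *triangular distance*, and their $K$-sets algorithm moves each point to its closest set. The algorithm is a local search for minimizing

$$\sum_{k=1}^K\frac1{|S_k|}\sum_{x\in S_k}\sum_{y\in S_k}d(x,y), \tag{1}$$

which is equivalent to maximizing their *normalized modularity*. The same objective appears in statistics as energy clustering, or $k$-groups [2]. Convergence to a local optimum was proved in [1] and extended to semi-metrics in [3]. A performance guarantee for the optimization problem was left open in [1].

To our knowledge, the available guarantees for general $K$ are inherited from other problems. The optimum of (1) lies between the $K$-median optimum and twice that value, so a ratio $\rho$ for $K$-median gives $2\rho$ for (1). This yields $4+\varepsilon$ from [4], [5], and $2+4/e+\varepsilon\approx3.47$ from the recent preprint [6]. Such a reduction cannot go below $2+2/e\approx 2.74$ unless P = NP, since $K$-median with centers among the data is hard to approximate within $1+1/e$ (see [7]). For metrics of negative type, (1) is a Euclidean $K$-means objective, for which [7] gives $11/3+\varepsilon$. Without the factors $1/|S_k|$, (1) becomes min-sum clustering. That problem has approximation schemes for fixed $K$ [8], but their running times are not polynomial in $K$.

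Our first question is the following.

> Can one do better by working with sets instead of centers?

Section II collects the properties of the objective that we need. Section III introduces a linear program over sets and shows how to find a good solution. Section IV rounds that solution and proves the main result, a $(2+\varepsilon)$-approximation (Theorem 12). This leads to the second question.

> Is the factor two necessary?

Section V shows that it is, under the Exponential Time Hypothesis (Theorem 13).

Several ideas come from earlier work. Linear programs over all clusters, and their approximate separation, are used in correlation clustering [9], [10]. Covering points by repeated sampling goes back to [11]. The factor two gained by letting served points switch to a new cluster is that of the greedy algorithm in [12]. Treating the number of clusters as a martingale, and splitting moves that change it too much, appear in [5], [7]. The separate treatment of instances that are sensitive to $K$ follows [4]. Our lower bound combines the biclique counting of Manurangsi [13] with random masks in the spirit of Feige and Kilian [14]. The new ingredients are the exchange inequality (Lemma 4), the separation lemma (Lemma 7), the pivot rounding (Theorem 9) and the merging inequality (Lemma 10).

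Table I summarizes the notation. For a function $f$ on points, $f(S)$ denotes $\sum_{x\in S}f(x)$.

**Table I. List of notations**

| Symbol | Meaning |
|---|---|
| $\Omega$, $n$ | The data points and their number |
| $d(S,T)$, $\bar d(S,T)$ | The sum and the average of $d(x,y)$ over $x\in S$, $y\in T$ |
| $B(x,r)$ | The points within distance $r$ of $x$ |
| $\Delta(x,S)=2\bar d(x,S)-\bar d(S,S)$ | The triangular distance |
| $F(S)$, $F(\mathcal P)$ | The cost of a set and of a partition |
| $\mathrm{OPT}$ | The least cost of a partition into $K$ sets |
| $M_k$ | The optimal $k$-median cost, with centers in $\Omega$ |
| $W(S,T)=F(S\cup T)-F(S)-F(T)$ | The cost of merging two disjoint sets |

## II. The K-sets objective

### A. How good is a partition?

Let $d$ be a rational metric on $\Omega$, and let $K<n$. We assume that distinct points have positive distance. Zero distances can be removed by adding a tiny constant to all distances between distinct points, the case of zero optimum being trivial.

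**Definition 1 (Cost).** The *cost* of a nonempty set $S$ is
$$F(S)=\frac{d(S,S)}{|S|}=\sum_{x\in S}\Delta(x,S),$$
and $F(\emptyset)=0$. The cost of a partition $\mathcal P$ is $F(\mathcal P)=\sum_{S\in\mathcal P}F(S)$.

Thus $F(\mathcal P)$ is (1), and the normalized modularity of [1] is $R=F(\Omega)-F(\mathcal P)$. It is proved in [1] that moving a point from its set to a set at strictly smaller triangular distance strictly lowers the cost. Such moves alone give no guarantee.

**Example 2 (A rectangle).** Take the corners of a $1\times a$ rectangle with $a>1$, and let $K=2$. The two long sides form a fixed point of the $K$-sets algorithm with cost $2a$. The two short sides have cost 2.

### B. Merging and exchanging

The two results of this subsection are proved in Appendix A. A *medoid* of $S$ is a point $c\in S$ that minimizes $d(S,c)$.

**Proposition 3.**

(i) (Centers) $F(S)\le2d(S,c)$ for every $c\in\Omega$, and $d(S,c)\le F(S)$ for a medoid $c$. Hence $M_K\le \mathrm{OPT}$, and $k$ centers of $k$-median cost $M$ give a partition into at most $k$ sets of cost at most $2M$.

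(ii) (Continuity) $0\le\Delta(x,S)\le2\bar d(x,S)$ and $|\Delta(x,S)-\Delta(y,S)|\le2d(x,y)$.

(iii) (Merging) For disjoint nonempty sets $S,T$ and every $x\in\Omega$,
$$\Big(\frac1{|S|}+\frac1{|T|}\Big)W(S,T)=2\bar d(S,T)-\bar d(S,S)-\bar d(T,T)\le\Delta(x,S)+\Delta(x,T).$$

(iv) (Monotonicity) If $S\subseteq T$, then $F(S)\le F(T)$.

By (iv), splitting off a singleton never raises the cost. It therefore suffices to find a partition into *at most* $K$ sets.

In a general metric, $W(S,T)$ can be negative. Adding many points to a set can then cost more than the sum of their triangular distances, so a set cannot be treated as a facility with fixed connection costs. The next inequality takes the place of such costs.

**Lemma 4 (Exchange).** Let $\emptyset\ne A\subseteq C$, and let $X\neq\emptyset$ be disjoint from $C$. Then
$$\frac{F(C\cup X)-F(C)}{|X|}\le\frac{F(C)-F(C\setminus A)}{|A|}+2\bar d(X,A).$$

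In words, if $X$ is expensive to add to $C$, then a part of $C$ near $X$ is almost as profitable to remove.

## III. A linear program over sets

Fix a rational $\varepsilon\in(0,1/16]$, and define the constants
$$\tau=\lceil\ln(1/\varepsilon)\rceil,\qquad L=1+\tau/\varepsilon,\qquad \Lambda=2+2L/\varepsilon,\qquad b=\lceil(\Lambda+3)/\varepsilon^3\rceil .$$

### A. Fractional partitions

**Definition 5 (Fractional partition).** A *fractional partition* $z$ is a finite family of nonempty sets $S_j$ with *values* $z_j\ge0$ such that $\sum_{j:x\in S_j}z_j=1$ for every $x$. Its cost, its *matrix* and its *fractionality* are
$$F(z)=\sum_jz_jF(S_j),\qquad Z=\sum_j\frac{z_j}{|S_j|}\mathbf 1_{S_j}\mathbf 1_{S_j}^T,\qquad V=\operatorname{tr}Z-\operatorname{tr}Z^2 .$$

The matrix $Z$ is familiar from relaxations of $K$-means [15]. It is positive semi-definite and doubly stochastic, so $V\ge0$. Also, $\operatorname{tr}Z=\sum_jz_j$ and $F(z)=\sum_{x,y}Z_{xy}d(x,y)$. An ordinary partition into $k$ sets has $\operatorname{tr}Z^2=k$ and $V=0$.

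### B. Stars and separation

Finding a set of small cost is a dense subgraph problem, and Theorem 13 shows that such sets can be well hidden. We therefore allow a second kind of column, which is easy to find and has a discounted price, but uses more of the budget $K$.

**Definition 6 (Columns).** A *plain column* is a nonempty set $S_j$ with price $p_j=F(S_j)$ and weight $w_j=1$. A *star* is a nonempty set $S_j$ with a center $c_j\in\Omega$, price $p_j=d(S_j,c_j)$ and weight $w_j=L$.

Consider the following program over all columns:
$$\text{minimize }\sum_jp_jz_j\quad\text{subject to}\quad\sum_{j:x\in S_j}z_j\ge1\ \ (x\in\Omega),\qquad\sum_jw_jz_j\le K,\qquad z\ge0. \tag{2}$$
Its dual maximizes $\alpha(\Omega)-\lambda K$ over $\alpha,\lambda\ge0$, subject to $\alpha(S_j)\le p_j+\lambda w_j$ for every column.

**Lemma 7 (Separation).** Suppose that $\alpha,\lambda\ge0$ satisfy $\alpha(\Omega)-\lambda K>(1+16\varepsilon)\mathrm{OPT}$. Then a column with $\alpha(S_j)>p_j+\lambda w_j$ can be found in randomized polynomial time.

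Intuitively, a good set can hide only among a much larger number of nearby points. If this happens often, some star is profitable despite its weight. Otherwise, the relevant part of some good set lies in a known region whose size is comparable to that of the set, and methods for dense instances apply. Appendix B proves the lemma and its consequence below.

**Theorem 8.** In polynomial time, with probability at least $0.99$, one can find a feasible solution of (2) that is a fractional partition, has polynomially many columns, and has price at most $(1+\varepsilon)(1+16\varepsilon)\mathrm{OPT}$.

## IV. A partitional algorithm

### A. Pivot rounding

Algorithm 1 samples columns until all points are covered. A random pivot decides whether a sampled column becomes a new set or hands its uncovered points to an old set. A preliminary step cuts down the columns that would have a large effect on the number of sets.

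---

**Algorithm 1: Pivot Rounding**

**Input:** A fractional partition $z$ that is feasible for (2).

**Output:** A partition $\mathcal P$ of $\Omega$.

**(0)** Start with $m_j=|S_j|$ for every column. Maintain $\nu_x=\sum_{j:x\in S_j}z_j/m_j$ and the *loads* $\ell_j=m_j\,\nu(S_j)/|S_j|$. While some $\ell_j>\Lambda$, decrease that $m_j$ by one.

**(1)** Replace each column $j$ by all the $m_j$-element subsets of $S_j$, called its *pieces*. They share the value $z_j|S_j|/m_j$ equally. Pieces of a plain column are plain, and pieces of a star are stars with the same center. Call the result $z'$.

**(2)** Set $\mathcal P=\emptyset$ and $U=\Omega$. Give every piece an independent Poisson clock whose rate is its value.

**(3)** When a piece $S$ rings at time $t$, let $X=S\cap U$ and draw a uniform *pivot* $y\in S$. Apply the first rule that fits:

- (a) If $S$ is a star and $t\le\tau$, make $X$ a new set.
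- (b) If $y\in U$, remove the points of $S\setminus U$ from their sets and make $S$ a new set.
- (c) Otherwise, add $X$ to the set that contains $y$.

Remove $X$ from $U$ and discard empty sets. Stop when $U=\emptyset$.

---

The pieces can be sampled without being listed. Their total rate is at most $n$, and each point is covered at rate 1, so $O(n\log n)$ rings suffice with high probability. Appendix C establishes the following bounds.

**Theorem 9.** Let $z$ have price $\Gamma$. Then $z'$ is a fractional partition, and its matrix $Z$ and fractionality $V$ satisfy the following.

(i) $F(z')\le2\Gamma$ and $\operatorname{tr}Z^2\le K-V/2$.

(ii) $\mathbb E\,F(\mathcal P)\le(2+4\varepsilon)\Gamma$.

(iii) With probability at least $1-2\varepsilon$, $|\mathcal P|\le K+2\varepsilon V+\varepsilon b$.

In (ii), a plain column loses a factor of two in the rounding. A star has already lost that factor in its price, and rule (a) spares it a second loss. The weight $L$ pays for the additional sets that this rule creates.

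### B. Merging the surplus sets

The surplus in (iii) need not be bounded by a constant. However, the fractionality that causes it also makes merging cheap. This follows from (i) and the next lemma, which is proved in Appendix D.

**Lemma 10 (Merging inequality).** Let $z$ be any fractional partition, with matrix $Z$. Every partition $\mathcal P$ with $|\mathcal P|\ge 2$ and $|\mathcal P|>\operatorname{tr}Z^2$ contains two sets $S,T$ with
$$W(S,T)\le\frac{4F(\mathcal P)+8F(z)}{|\mathcal P|-\operatorname{tr}Z^2}.$$

### C. The approximation theorem

It remains to handle instances in which removing even a constant number of sets is expensive. For them we use a theorem of Awasthi, Blum and Sheffet.

**Fact 11 ([16]).** For fixed $\beta,\varepsilon>0$, there is a polynomial-time algorithm that, given a finite metric and an integer $k$ with $M_{k-1}>(1+\beta)M_k$, finds $k$ centers of cost at most $(1+\varepsilon)M_k$.

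---

**Algorithm 2: The Approximation Algorithm**

**Input:** A metric space $(\Omega,d)$ and the number of sets $K$.

**Output:** A partition of $\Omega$ into $K$ sets.

**(1)** Compute $z$ by Theorem 8.

**(2)** Repeat $\lceil3/\varepsilon\rceil$ times: run Algorithm 1, and then merge a pair of sets with the least $W$ until at most $K$ sets remain.

**(3)** If $K\le b$, solve $K$-median by enumeration. Otherwise, for each $k$ with $K-b<k\le K$, run the algorithm of Fact 11 up to its time bound, with $\beta=(1+\varepsilon)^{1/b}-1$. Assign the points to their nearest centers.

**(4)** Return the cheapest partition found, splitting off singletons if it has fewer than $K$ sets.

---

We can now state the main theorem. Appendix E contains the proof.

**Theorem 12.** For fixed $\varepsilon$, Algorithm 2 runs in polynomial time. With probability at least $2/3$, it returns a partition into $K$ sets of cost at most $(2+O(\varepsilon))\mathrm{OPT}$, where the implied constant is absolute.

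Rescaling $\varepsilon$ gives the ratio $2+\varepsilon$. The $K$-sets algorithm inherits this guarantee when it is started from the output of Algorithm 2. By the duality theorem of [1], the guarantee also applies to the kernel $K$-means objective of any cohesion matrix, whether or not that matrix is positive semi-definite.

## V. Optimality of the factor two

The Exponential Time Hypothesis (ETH) says that 3SAT needs time exponential in the number of variables [17]. The statements below extend to randomized algorithms under its randomized version. The reduction is presented in Appendix F.

**Theorem 13.** Assume ETH, and fix $\varepsilon\in(0,1)$. Consider instances whose nonzero distances are all 1 or 2 and that satisfy $\bar d(\Omega,\Omega)\ge2-\varepsilon$. No polynomial-time algorithm distinguishes those with $\mathrm{OPT}\le n$ from those with $\mathrm{OPT}\ge(2-\varepsilon)n$.

The best normalized modularity is at least $(1-\varepsilon)n$ in the first case and at most $\varepsilon n$ in the second. Hence we obtain an answer for both forms of the objective.

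**Corollary 14.** Under randomized ETH, the infimum of the ratios achievable for the cost (1) in randomized polynomial time is exactly 2. For the normalized modularity, no constant ratio is achievable.

## VI. Conclusions

We determined the polynomial-time approximation threshold of the $K$-sets objective. The upper bound uses only the metric axioms, and the lower bound needs only two distinct distances.

Three questions remain open.

(i) *Running time:* The degree of our polynomial depends on $\varepsilon$ and is very large. A practical algorithm with the same ratio would be valuable.

(ii) *Quasi-polynomial time:* Our reduction has subexponential size. It does not show that the ratio $2-\varepsilon$ is NP-hard, and it leaves room for a better ratio in quasi-polynomial time.

(iii) *Metrics of negative type:* For Euclidean and resistance distances, merging costs are nonnegative. The threshold may be smaller there.

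## Appendix A

**Proof of Proposition 3.** Parts (i) and (ii) follow from the triangle inequality and from the fact that $F(S)$ is the average of $d(S,c)$ over $c\in S$. The identity in (iii) follows by expanding $d(S\cup T,S\cup T)$. The inequality follows from $\bar d(S,T)\le\bar d(x,S)+\bar d(x,T)$. For $x\notin S$, the identity gives $F(S\cup\{x\})-F(S)=\frac{|S|}{|S|+1}\Delta(x,S)\ge0$, which proves (iv). ∎

**Proof of Lemma 4.** Let $s=(F(C)-F(C\setminus A))/|A|$, which is nonnegative by monotonicity. With $\theta=|C|/(|C|+|X|)$, Proposition 3(iii) gives
$$\frac{F(C\cup X)-F(C)}{|X|}=(1-\theta)\,\bar d(X,X)+\theta\,\big(2\bar d(X,C)-\bar d(C,C)\big).$$
Since $\bar d(X,X)\le2\bar d(X,A)$, it suffices to show that
$$2\bar d(X,C)-\bar d(C,C)\le s+2\bar d(X,A). \tag{3}$$

This is clear if $A=C$. Otherwise, put $A'=C\setminus A$, $a=|A|/|C|$ and $a'=1-a$. Expanding $F(C)$ yields
$$s=a\,\bar d(A,A)+2a'\bar d(A,A')-a'\bar d(A',A').$$
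The triangle inequality gives $\bar d(X,C)\le\bar d(X,A)+a'\bar d(A,A')$. Monotonicity gives $\bar d(C,C)\ge a'\bar d(A',A')$. Together, these three relations imply (3). ∎

## Appendix B

**Proof of Lemma 7.** Constants in $O(\cdot)$ depend only on $\varepsilon$.

For each center $c$, we first test the star $\{x:\alpha_x>d(x,c)\}$. If none is violated, then
$$\sum_{x}(\alpha_x-d(x,c))^+\le L\lambda\quad\text{for every }c\in\Omega. \tag{4}$$
As $\alpha\neq0$, this forces $\lambda>0$. It also shows that the set $J_c=\{x:d(x,c)\le(1-\varepsilon)\alpha_x\}$ satisfies
$$\alpha(J_c)\le L\lambda/\varepsilon . \tag{5}$$
Steps 1–4 prove that a violated plain column of a special form exists. Step 5 finds one.

*Step 1: a reference partition.* Let $\sigma=1+16\varepsilon\le2$, and let $\mathcal P$ minimize $\sigma F(\mathcal P)+\lambda|\mathcal P|$ over all partitions of $\Omega$. By hypothesis,
$$\alpha(\Omega)>\sigma F(\mathcal P)+\lambda|\mathcal P|. \tag{6}$$
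Let $S_x$ be the set of $\mathcal P$ containing $x$, and let $S\ne S_x$ be another set of $\mathcal P$. Neither merging the two sets nor moving $x$ improves $\mathcal P$. Hence $W(S,S_x)\ge\lambda/2$ and $\Delta(x,S_x)\le\Delta(x,S)\le2\bar d(x,S)$. Proposition 3(iii) now gives
$$\bar d(x,S)\ge\frac{\lambda}{8\min(|S|,|S_x|)}\qquad(S\in\mathcal P,\ x\notin S). \tag{7}$$

*Step 2: a profitable set.* Put $a(x)=\bar d(x,S_x)$, so that $a(\Omega)=F(\mathcal P)$. Let $E_y^+=B(y,(1-\varepsilon)\alpha_y)$. By (5),
$$\sum_y\alpha_y\,a(E_y^+)=\sum_xa(x)\,\alpha(J_x)\le L\lambda F(\mathcal P)/\varepsilon .$$
Call $y$ *good* if $a(E_y^+)\le L\lambda/\varepsilon^2$ and $\alpha_y\ge\varepsilon\,\bar d(S_y,S_y)$. For each of these two conditions, the points that fail it have total $\alpha$ at most $\varepsilon F(\mathcal P)$. By (6), there is $S\in\mathcal P$ whose set $S_0$ of good points satisfies
$$\alpha(S_0)>(1+14\varepsilon)F(S)+\lambda. \tag{8}$$

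Let $c$ be a medoid of $S$, and put
$$m=|S|,\qquad r=\bar d(S,S),\qquad D=r/\varepsilon,\qquad B=B(c,D).$$
Since $d(S,c)\le mr$, we have $|S\setminus B|\le\varepsilon m$, and $\bar d(x,S)\le2D$ for all $x\in B$.

Let $\alpha'$ equal $\alpha$ on $S_0$ and zero elsewhere, and define
$$g(x,y)=(\alpha'_x+\alpha'_y)/2-(1+3\varepsilon)d(x,y).$$
By (8), $\sum_{x,y\in S}g(x,y)>\lambda m+11\varepsilon m^2r$.

We will construct $N\subseteq B$ with $|N|=O(m)$ such that $T=(S\cap N)\cup(S\setminus B)$ satisfies
$$\sum_{x,y\in T}g(x,y)>\lambda m+5\varepsilon m^2r. \tag{9}$$

If $\lambda>16mD$, then (7) shows that $B\subseteq S$. We take $N=B$, so that $T=S$. In Steps 3 and 4 we may therefore assume that $\lambda\le16mD$, and in particular $r>0$. Combining this with (4) and (8) gives
$$\varepsilon mr/L\le\lambda\le16mr/\varepsilon. \tag{10}$$

*Step 3: small neighborhoods.* Let $\rho=\varepsilon^2r/(32L)$, so that $\rho\le\lambda/(32m)$. Define
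$$H=S\cup\{x:a(x)\ge\rho/2\}.$$
Call $x$ *crowded* if $|B(x,\rho)|\ge\lambda/(32D)$. We need two observations.

- *Every uncrowded point of $B$ is in $H$.* If $x\in B\setminus H$, then (7) gives $|S_x|\ge\lambda/(16D)$. Since $a(x)<\rho/2$, at least half of $S_x$ lies in $B(x,\rho)$. Thus $x$ is crowded.
- *Every point within $2\rho$ of a point $x\in S$ is in $H$.* If such a point $x'$ is outside $S$, then (7) gives $4\rho\le\bar d(x,S_{x'})\le2\rho+a(x')$.

For $y\in S_0$, let $E_y=B\cap B(y,(1-2\varepsilon)\alpha_y)$. Since $\varepsilon\alpha_y\ge\varepsilon^2r\ge2\rho$, every point within $2\rho$ of $E_y$ lies in $E_y^+$. As $y$ is good, (10) gives
$$|H\cap E_y^+|\le m+\frac{2L\lambda}{\varepsilon^2\rho}=O(m).$$

Let $Q_y$ be a maximal set of crowded points of $S\cap E_y$ with pairwise distances greater than $2\rho$. The balls $B(q,\rho)$, $q\in Q_y$, are disjoint subsets of $H\cap E_y^+$. Each has at least $\varepsilon^2m/(32L)$ points, so $|Q_y|=O(1)$. Define
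$$N_y=\{x\in E_y:x\text{ is not crowded}\}\cup\bigcup_{q\in Q_y}B(q,2\rho).$$
Then $S\cap E_y\subseteq N_y\subseteq H\cap E_y^+$, so $|N_y|=O(m)$. For $y\in S\setminus S_0$, let $N_y=\emptyset$.

For $y\in S$, also let $I_y=\{x\in J_y:\alpha_x\ge\varepsilon r\}$. By (5) and (10), $|I_y|=O(m)$.

Suppose that $x\in S\cap B$, $y\in S$ and $g(x,y)>0$. Since $1/(1+3\varepsilon)\le1-2\varepsilon$, we have $d(x,y)<(1-2\varepsilon)\max(\alpha'_x,\alpha'_y)$. Depending on which term attains the maximum, $x$ lies in $I_y$ or in $N_y$.

*Step 4: a few neighborhoods suffice.* We take $N=B\cap\bigcup_{y\in Y}(N_y\cup I_y)$ for a set $Y\subseteq S$ with $|Y|\le\varepsilon^{-2}$.

If some $y\in S$ has $\alpha'_y>(1+3\varepsilon)(d(y,c)+D)$, then $E_y=B$. The choice $Y=\{y\}$ gives $T=S$, and (9) holds.

Otherwise, for $x\in S\cap B$ and $y\in S$, both $\alpha'_x$ and $\alpha'_y$ are at most $(1+3\varepsilon)(d(x,y)+2D)$. Hence $g(x,y)\le3D$. Start with $Y=\emptyset$. While some $y\in S$ has $g(x,y)>0$ for more than $\varepsilon^2m$ points $x\in(S\cap B)\setminus N$, add $y$ to $Y$. By Step 3, all those points enter $N$, so there are at most $\varepsilon^{-2}$ additions. At the end, passing from $S$ to $T$ lowers the sum of $g$ by at most $2m\cdot\varepsilon^2m\cdot3D=6\varepsilon m^2r$. This proves (9).

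*Step 5: the search.* Given $d$ and $\alpha$, the set $N$ is determined by the $O(1)$ points in $\{c\}$, $Y$, $Y\cap S_0$ and the sets $Q_y$ for $y\in Y\cap S_0$, together with the thresholds $D$, $\rho$, $2\rho$, $\varepsilon r$ and $\lambda/(32D)$. Each threshold matters only through its position among the distances, the values of $\alpha$, or the integers up to $n$. So we can enumerate a polynomial list of pairs that contains $(c,N)$.

Let $\kappa(x,y)=d(x,c)+d(y,c)-d(x,y)$, which lies between 0 and $2\min(d(x,c),d(y,c))$. For $X\subseteq\Omega$, define
$$G(X)=|X|\big(\alpha(X)-F(X)\big)=|X|\sum_{x\in X}\big(\alpha_x-2d(x,c)\big)+\sum_{x,y\in X}\kappa(x,y).$$
Let $G_N(X)\le G(X)$ be obtained by restricting the last sum to $x,y\in X\cap N$. Since $|T\setminus N|\le\varepsilon m$,
$$G(T)-G_N(T)\le2\varepsilon m\cdot2d(S,c)\le4\varepsilon m^2r.$$
Also, $G(T)$ is at least the left side of (9). Thus $G_N(T)>\lambda m+\varepsilon m^2r$.

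We use the following theorem of Frieze and Kannan [18]. Fix $\eta>0$, and take a matrix indexed by $N\times N$ with entries of absolute value at most $M$. In randomized polynomial time one can find a linear combination of $O(\eta^{-2})$ indicator matrices of rectangles whose sum over every rectangle is within $\eta M|N|^2$ of that of the given matrix.

Apply this to $\kappa$ on $N$, whose entries are at most $2D$. The sides of the rectangles cut $N$ into $O(1)$ cells. Treat $\Omega\setminus N$ as one more cell. For every choice of the number of points in each cell, form a candidate by taking the points with the largest $\alpha_x-2d(x,c)$ in that cell.

Let $X$ be the candidate with the same numbers as $T$. Since $|N|=O(m)$, a sufficiently small constant $\eta$ gives
$$G(X)\ge G_N(T)-4\eta D|N|^2>\lambda m\ge\lambda|X|.$$
Hence $\alpha(X)>F(X)+\lambda$. Candidates can be checked, so repetition makes the failure probability exponentially small. ∎

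**Proof of Theorem 8.** The value $\mathrm{OPT}$ lies between the least positive distance and $n$ times the largest. We try the powers of $1+\varepsilon$ in the corresponding range and keep the best result. One of them, $\Gamma$, satisfies $\sigma\,\mathrm{OPT}<\Gamma\le(1+\varepsilon)\sigma\,\mathrm{OPT}$.

Run the ellipsoid method [19] on the dual constraints together with $\alpha(\Omega)-\lambda K\ge\Gamma$. By Lemma 7, we find a violated inequality at every query. In polynomial time, the method thus produces a list of columns whose constraints already make the system infeasible. Add the plain column $\Omega$ to the list. The restriction of (2) to these columns is feasible, and by duality its optimum is less than $\Gamma$. We solve it.

Finally, if a point is covered more than once in total, delete it from some columns, splitting at most one column into two. Discard empty columns. By monotonicity no price rises. ∎

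## Appendix C

This appendix proves Theorem 9.

*The pieces.* Always $\nu_x\le1$, so $\ell_j\le m_j$, and Step (0) ends with all $m_j\ge1$. Decreasing $m_j$ lowers $\ell_j$ by at most one and lowers no other load. Hence at the end every load is at most $\Lambda$, and every *cut* column (one with $m_j<|S_j|$) has load at least $\Lambda-1$.

A uniform piece of column $j$ contains each point of $S_j$ with probability $m_j/|S_j|$. Thus $z'$ is a fractional partition, and $\nu_x=Z_{xx}$. The expected price of the piece is $\frac{m_j}{|S_j|}p_j$ for a star. For a cut plain column it is $\frac{m_j-1}{|S_j|-1}p_j\le\frac{m_j}{|S_j|}p_j$. So $z'$ has price at most $\Gamma$, and $F(z')\le2\Gamma$ by Proposition 3(i).

From now on, $i$ and $j$ index pieces, $z_j$ denotes their values in $z'$, and $s_j=|S_j|$. Let $U_t$ be the uncovered set at time $t$. A point is covered at the first ring of a piece containing it, whichever rule applies. Let $\delta_{xy}\le1$ be the total value of the pieces that contain $y$ but not $x$. Then
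$$\Pr(x\in U_t)=e^{-t},\qquad\Pr(x\in U_t,\ y\notin U_t)=e^{-t}(1-e^{-t\delta_{xy}}). \tag{11}$$

*The cost.* Suppose that $S$ rings, $X\ne\emptyset$, and rule (a) does not apply. For each current set $C$ that meets $S$, put $A_C=S\cap C$ and $h_C=F(C)-F(C\setminus A_C)$.

With probability $|X|/|S|$, rule (b) changes the cost by $F(S)-\sum_Ch_C$. With probability $|A_C|/|S|$, rule (c) adds $X$ to $C$. By Lemma 4, this costs at most $(|X|h_C+2d(X,A_C))/|A_C|$. The terms $h_C$ cancel in expectation, so the expected increase is at most
$$\frac{|X|}{|S|}F(S)+\frac2{|S|}\,d(X,S\setminus X).$$
By (11), its average over the state at time $t$ is at most $(3e^{-t}-2e^{-2t})F(S)$. Integrating over $t\ge0$ shows that a plain piece contributes at most $2z_jp_j$.

For a star, rule (a) costs $F(X)\le2d(X,c_j)$, whose mean is $2e^{-t}p_j$. Since $F(S_j)\le2p_j$, the star contributes at most
$$z_jp_j\Big(\int_0^\tau2e^{-t}dt+\int_\tau^\infty6e^{-t}dt\Big)\le(2+4\varepsilon)z_jp_j.$$
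This proves (ii).

*Two bounds in terms of $V$.* Let $q_{ij}=|S_i\cap S_j|$. Since $\sum_iz_iq_{ij}=s_j$, we have
$$\operatorname{tr}Z=\sum_{i,j}z_iz_j\frac{q_{ij}}{s_j},\qquad\operatorname{tr}Z^2=\sum_{i,j}z_iz_j\frac{q_{ij}^2}{s_is_j}.$$
By symmetry,
$$2V=\sum_{i,j}z_iz_j\,q_{ij}\,\frac{s_i+s_j-2q_{ij}}{s_is_j}.$$
The last fraction is at least $|1/s_i-1/s_j|$. It is also at least $(s_j-q_{ij})/s_j^2$, because $s_j^2-2q_{ij}s_j+q_{ij}s_i\ge(s_j-q_{ij})^2\ge0$.

Put $a_j=\sum_{x\in S_j}|1/s_j-\nu_x|$. As $\nu_x$ is the weighted average of $1/s_i$ over the pieces containing $x$, we have $a_j\le\sum_iz_iq_{ij}|1/s_i-1/s_j|$. Moreover, $\sum_{x,y\in S_j}\delta_{xy}=\sum_iz_iq_{ij}(s_j-q_{ij})$. Therefore
$$\sum_jz_ja_j\le2V,\qquad\sum_j\frac{z_j}{s_j^2}\sum_{x,y\in S_j}\delta_{xy}\le2V. \tag{12}$$

Now let $j$ be a uniform piece of an original column with load $\ell$. Then $\mathbb E\,\nu(S_j)=\ell$, so $\ell-1\le\mathbb E\,a_j\le\ell+1$. Also, $a_j$ is a sum of numbers in $[0,1]$ sampled without replacement. Hence
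$$\mathbb E\,a_j^2\le(\mathbb E\,a_j)^2+\mathbb E\,a_j\le(\Lambda+2)\,\mathbb E\,a_j.$$
Let $\theta$ be the total value of the pieces of cut columns. For these columns $\mathbb E\,a_j\ge\Lambda-2$. From (12) we obtain
$$\sum_jz_ja_j^2\le2(\Lambda+2)V,\qquad\theta\le\frac{2V}{\Lambda-2}=\frac{\varepsilon V}L. \tag{13}$$

Let $\xi$ be the total value of the original stars. The weight constraint in (2) gives
$$\operatorname{tr}Z\le K-(L-1)\xi+\theta. \tag{14}$$
Thus $\operatorname{tr}Z^2\le K+\theta-V\le K-V/2$, which completes (i).

*The number of sets.* Let $k_0$ count the rings of stars up to time $\tau$. Let $k_1(t)$ count the rings up to time $t$, under any rule, whose pivot was uncovered. Then $|\mathcal P|\le k_0+k_1(\infty)$.

When $S_j$ rings with uncovered part $X_j$, the bounded process $k_1(t)+\nu(U_t)$ jumps by $\mathbf 1[\text{pivot}\in X_j]-\nu(X_j)$. Write $u_j=|X_j|/s_j$. The drift is
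$$\sum_jz_j\big(u_j-\nu(X_j)\big)=\nu(U_t)-\nu(U_t)=0.$$
So the process is a martingale, $\mathbb E\,k_1(\infty)=\operatorname{tr}Z$, and
$$\operatorname{Var}k_1(\infty)=\int_0^\infty\sum_jz_j\,\mathbb E\big[u_j(1-u_j)+(u_j-\nu(X_j))^2\big]\,dt .$$
By (11),
$$\mathbb E\,u_j(1-u_j)\le\frac{te^{-t}}{s_j^2}\sum_{x,y\in S_j}\delta_{xy},\qquad \mathbb E\,(u_j-\nu(X_j))^2\le a_j\,\mathbb E\sum_{x\in X_j}\Big|\frac1{s_j}-\nu_x\Big|=e^{-t}a_j^2 .$$
By (12) and (13), the variance is at most $2(\Lambda+3)V$.

Chebyshev's inequality shows that, with probability at least $1-\varepsilon$,
$$k_1(\infty)-\operatorname{tr}Z\le\sqrt{2(\Lambda+3)V/\varepsilon}\le\varepsilon V+\frac{\Lambda+3}{2\varepsilon^2}\le\varepsilon V+\varepsilon b.$$
Since $\mathbb E\,k_0\le\tau(\xi+\theta)$, Markov's inequality gives $k_0\le(L-1)(\xi+\theta)$ with probability at least $1-\varepsilon$. When both events occur, (13) and (14) give
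$$|\mathcal P|\le K+L\theta+\varepsilon V+\varepsilon b\le K+2\varepsilon V+\varepsilon b.$$
This proves (iii). ∎

## Appendix D

**Proof of Lemma 10.** Let $\mu$ be the least merging cost in $\mathcal P$. We may assume $\mu>0$. For $S\in\mathcal P$, define
$$f_S(x)=\big(1-|S|\,\Delta(x,S)/\mu\big)^+\in[0,1].$$
By Proposition 3(iii), these functions have disjoint supports. By Proposition 3(ii),
$$(f_S(x)-f_S(y))^2\le|f_S(x)-f_S(y)|\le2|S|\,d(x,y)/\mu .$$

Discard the sets with $F(S)>\mu/4$. There are at most $4F(\mathcal P)/\mu$ of them. Every remaining set satisfies
$$\|f_S\|^2\ge\sum_{x\in S}(2f_S(x)-1)\ge|S|\big(1-2F(S)/\mu\big)\ge|S|/2 .$$
For these sets, the vectors $e_S=f_S/\|f_S\|$ are orthonormal. Since $Z$ is symmetric and stochastic,
$$\sum_S(1-e_S^TZe_S)=\sum_S\frac1{2\|f_S\|^2}\sum_{x,y}Z_{xy}(f_S(x)-f_S(y))^2\le\frac{4F(z)}\mu ,$$
where we used that each pair $(x,y)$ contributes to at most two sets. Consequently,
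$$\operatorname{tr}Z^2\ge\sum_S\|Ze_S\|^2\ge\sum_S(2e_S^TZe_S-1)\ge|\mathcal P|-\frac{4F(\mathcal P)+8F(z)}\mu .$$
Rearranging proves the lemma. ∎

## Appendix E

**Proof of Theorem 12.** Every step takes polynomial time, after cutting off Algorithm 1 at a polynomial number of rings. If $K\le b$, Step (3) finds a partition of cost at most $2M_K\le2\,\mathrm{OPT}$. Assume that $K>b$.

*Case 1: $M_{K-b}>2\,\mathrm{OPT}$.* Since $(1+\beta)^bM_K\le(1+\varepsilon)\mathrm{OPT}$, some $k$ with $K-b<k\le K$ has $M_{k-1}>(1+\beta)M_k$. The largest such $k$ satisfies $M_k\le(1+\varepsilon)\mathrm{OPT}$. By Fact 11 and Proposition 3(i), Step (3) finds a partition of cost at most $2(1+\varepsilon)^2\mathrm{OPT}$.

*Case 2: $M_{K-b}\le2\,\mathrm{OPT}$.* Assume that Step (1) succeeds, with price $\Gamma$. By Theorem 9 and Markov's inequality, a run of Algorithm 1 satisfies both
$$F(\mathcal P)\le\frac{2+4\varepsilon}{1-3\varepsilon}\,\Gamma\le(2+O(\varepsilon))\mathrm{OPT}\qquad\text{and}\qquad|\mathcal P|\le K+2\varepsilon V+\varepsilon b$$
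with probability at least $\varepsilon$. Thus some run satisfies both with probability at least $1-e^{-3}$. With $h=\max(V/2,b)$, this run needs at most $5\varepsilon h$ merges.

We have two fractional partitions to use in Lemma 10. The first is $z'$, with $\operatorname{tr}Z^2\le K-V/2$ and cost at most $2\Gamma\le5\,\mathrm{OPT}$. The second is the partition given by the optimal $K-b$ centers, with $\operatorname{tr}Z^2\le K-b$ and cost at most $4\,\mathrm{OPT}$. One of them has $\operatorname{tr}Z^2\le K-h$.

Hence each merge multiplies $F(\mathcal P)+10\,\mathrm{OPT}$ by at most $1+4/h$. All the merges together multiply it by at most $e^{20\varepsilon}$. The final cost is at most $(2+O(\varepsilon))\mathrm{OPT}$. ∎

## Appendix F

This appendix proves Theorem 13.

By the sparsification lemma [17], ETH rules out time $2^{o(M)}$ for 3SAT with $M$ clauses. Dinur's theorem [20], in the form used in [13], provides constants $\delta,D>0$ and a polynomial-time reduction from such an instance to a 3-CNF formula with $v\le M\operatorname{polylog}M$ variables, each occurring in at most $D$ clauses. Satisfiable instances stay satisfiable. For unsatisfiable instances, every assignment falsifies at least $\delta v$ clauses.

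*The construction.* Color the variables with $2D+1$ colors so that variables sharing a clause have different colors. Cut each color class into *blocks* of size $s=\lceil v^{1/15}\rceil$, padding with $O(s)$ unused variables. After adjusting $v$ and $\delta$, there are $\ell=v/s$ blocks, and the variables of each clause lie in different blocks.

Each block has $4s$ *symbols*, each carrying a bit. There are $2s$ *variable symbols* $(i,0),(i,1)$, where $i$ is a variable of the block. There are also $2s$ *keys*, of which $s$ carry 0 and $s$ carry 1. Two symbols of a block *clash* if their bits differ and they are either both keys or both symbols of the same variable. A key and a symbol of variable $i$ *reveal* a value of $i$, namely the sum of their bits modulo 2.

A point of $\Omega$ is a choice of one symbol in every block. Two points are *compatible* if their symbols clash in no block, and the partial assignment that they reveal falsifies no clause. Every point is compatible with itself. Distinct points have distance 1 if they are compatible and 2 otherwise, which defines a metric. Put
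$$n=(4s)^\ell,\qquad K=2^\ell,\qquad m=n/K=(2s)^\ell .$$
Then $n=2^{O(v^{14/15}\log v)}=2^{o(M)}$, so a polynomial-time distinguisher would contradict ETH. Two random points have clashing keys in each block independently with probability $1/8$. Hence $\bar d(\Omega,\Omega)\ge2-o(1)$.

*Satisfiable formulas.* Let $\phi$ be a satisfying assignment. Label each key by its bit, and each symbol $(i,a)$ by $a\oplus\phi(i)$. Every point then has a label in $\{0,1\}^\ell$. Points with the same label do not clash and reveal only values of $\phi$, so they are compatible. The labels give a partition into $K$ sets of cost at most $n$.

*Unsatisfiable formulas.* A *box* consists of two nonempty sets of symbols $A_j,A'_j$ for every block $j$, such that no symbol of $A_j$ clashes with a symbol of $A'_j$. We claim that, for a constant $c>0$, every box has at most
$$m^2e^{-cv/s^7} \tag{15}$$
compatible pairs in $\prod_jA_j\times\prod_jA'_j$.

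Let $h_j$ be the number of variables of block $j$ that no pair in $A_j\times A'_j$ reveals. As there are no clashes, each variable contributes at most 2 to $|A_j|+|A'_j|$, and the keys contribute at most $2s$. So $|A_j|+|A'_j|\le4s$. There are three cases.

- If both sets contain keys, unrevealed variables occur in neither, and the sum is at most $4s-2h_j$.
- If exactly one set contains keys, the other has at most $2s-2h_j$ symbols.
- If neither set contains keys, the sum is at most $2s$.

In each case the smaller set has at most $2s-h_j$ symbols. Therefore
$$|A_j||A'_j|\le4s^2-h_j^2. \tag{16}$$

Suppose that $\sum_jh_j\ge\delta v/(2D)$. By (16) and the Cauchy–Schwarz inequality, the box has at most $m^2\exp(-\delta^2\ell/(16D^2))$ pairs in all. This gives (15).

Otherwise, give each revealed variable one of its revealed values, and set the other variables arbitrarily. At least $\delta v/2$ falsified clauses contain only revealed variables. Each block meets at most $Ds$ clauses, so at least $\delta v/(6Ds)$ of these clauses use pairwise disjoint sets of blocks. For a uniform pair of points from the box, the blocks are independent. By (16), the pair falsifies each selected clause with probability at least $(4s^2)^{-3}$, independently of the others. Since the box has at most $m^2$ pairs, (15) follows again.

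Now let $t=\lceil7s^7/c\rceil$. Call a tuple $(x_1,\dots,x_t,y_1,\dots,y_t)$ of points a *biclique* if every $x_i$ is compatible with every $y_{i'}$. The symbols used by its two sides form a box, and each $(x_i,y_i)$ is a compatible pair in that box. There are at most $2^{8v}$ boxes. By (15), the number of bicliques is at most
$$2^{8v}m^{2t}e^{-7v}\le m^{2t}e^{-v}. \tag{17}$$

Put $\eta=\varepsilon/4$. Suppose that $|S|\ge\eta m$ and that at least an $\eta$ fraction of the ordered pairs in $S\times S$ are compatible. Two applications of Jensen's inequality show that $S$ contains at least
$$\eta^{t^2}|S|^{2t}\ge\eta^{t^2+2t}m^{2t}$$
bicliques. Since $t^2=O(v^{14/15})$, this contradicts (17) for large $v$.

Thus every set with at least $\eta m$ points has $F(S)\ge2(1-\eta)|S|$. In a partition into $K$ sets, the smaller sets contain at most $\eta mK=\eta n$ points in total. Hence
$$\mathrm{OPT}\ge2(1-\eta)^2n\ge(2-\varepsilon)n.\qquad∎$$
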